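# Directional convexity and uniqueness in relaxed variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of a scalar nonconvex variational problem determines the stress but, in general, not the displacement. We ask how much convexity is needed to determine the displacement for all loads in a given class. For convex envelopes of class $C^{1,1}_{\rm loc}$ with $p$-growth, $p\ge2$, that are strictly convex along a nontrivial subspace of codimension $k\le2$, a Lipschitz minimizer is shown to be unique for every load in $L^k$. For loads in $L^2$, the Lipschitz assumption can be replaced by uniform ellipticity outside a ball. For nonconvex energies with two quadratic wells, in any dimension $n\ge2$, uniqueness holds for all smooth data if and only if the difference of the elastic moduli is not definite. For $k=1$, under additional convexity and regularity assumptions, an error estimate for the linear-programming approximation is derived. An explicit example shows that the integrability exponent $k$ cannot be lowered.

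**Key Words.** Young measures, relaxed variational problems, degenerate convexity, uniqueness, unequal moduli, blow-up, error estimates.

**AMS Subject Classification:** 49J45, 35A02, 35J70, 65N15.

## 1. Introduction

Relaxation restores existence in nonconvex variational problems, but the relaxed energy density is affine along certain segments, so uniqueness may fail. We study this for the scalar problem

$$(\mathfrak P)\qquad\left\{\begin{array}{ll}\text{Minimize}&\displaystyle\int_\Omega F(\nabla u)\,\mathrm dx-\langle f,u\rangle,\\[1mm] \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\rm D},\end{array}\right.$$

on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$. We write $W:=F^{**}$ for the convex envelope of $F$.

The sequential linear programming scheme of Bartels and Roubíček [3] solves the relaxation of $(\mathfrak P)$ in each step, with a load $f$ produced by the previous step. Its analysis therefore needs a unique displacement for a whole class of loads. In [3] this follows from the hypothesis

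$$c\,\big(s^*\cdot(s-\tilde s)\big)^2\le\big(DW(s)-DW(\tilde s)\big)\cdot(s-\tilde s)\qquad\text{for all }s,\tilde s\in\mathbb R^n,\tag{1.1}$$

with $c>0$ and a fixed unit vector $s^*$. Under (1.1), all segments on which $W$ is affine are parallel to one hyperplane. The hypothesis is verified in [3, Lemma 7.2] for at most $n$ quadratic wells with *equal* elastic moduli. It is fragile: for two wells it fails as soon as the difference of the moduli is invertible (Remark 4.5). We ask whether uniqueness is lost with it.

Uniqueness of the stress $DW(\nabla u)$ is well known [6, 12], as are its local Sobolev regularity for regular loads [5] and error estimates for it [2, 6]. For the displacement, affine boundary data without load are treated in [7, 12], and radially symmetric densities in [4, 16, 17]. The closest results are due to Lledos. For *constant* loads, he proves uniqueness of uniformly continuous minimizers if $W$ is not affine on any open set [14]. For a planar problem he proves uniqueness if the load has a small gradient, and gives counterexamples without this smallness [15]. Babadjian and Francfort [1] obtain uniqueness in a planar plasticity model from a hidden hyperbolic structure. A structure of this kind also appears in Section 4.

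Our results need no smallness or sign condition on the load. After the standing assumptions (2.1) are fixed in Section 2, they are organized as follows.

* In Section 3, $W$ is strictly convex along a nontrivial subspace of codimension $k\le2$. Then a Lipschitz minimizer is the only minimizer if $f\in L^k$. If $W$ is uniformly elliptic outside a ball, the minimizer is unique for every $f\in L^2$. For $n\le3$ it thus suffices, for such $W$, that the affine segments *omit a single direction*.
* In Section 4, $F$ is a nonconvex double well with moduli $C_1,C_2$, and $n\ge2$ is arbitrary. The displacement and the Young measure are unique for all smooth data exactly if $C_1-C_2$ is not definite. In that case a Lipschitz minimizer is unique for $f\in L^k$, where $k\le n-1$ is an explicit index of inertia.
* In Section 5, $W$ is uniformly convex along a hyperplane on bounded sets, $f\in W^{1,1}$, and the minimizer is Lipschitz. We bound the displacement error by the power $1/5$ of the energy error, for competitors with bounded gradients. This gives a convergence rate for the linear programs of [3] without (1.1).
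* Section 6 gives, for each $1\le k<n$, a double well of index $k$ with a continuum of Lipschitz minimizers. The load belongs to every $L^m$ with $m<k$ if $k\ge2$, and is a measure if $k=1$.

The underlying observation is that the difference of two minimizers must have a ridge of dimension at least $n-k$, and that a load in $L^k$ disappears under blow-up at almost every point of this ridge.

## 2. The relaxed problem and its stress

Throughout, $p\ge2$, $F:\mathbb R^n\to\mathbb R$ is continuous, and, with $c_1,c_2>0$,

$$c_1|s|^p-c_2\le F(s)\le c_2(1+|s|^p),\qquad W=F^{**}\in C^{1,1}_{\rm loc}(\mathbb R^n).\tag{2.1}$$

By convexity, $|DW(s)|\le C(1+|s|^{p-1})$ and $DW(s)\cdot s\ge c_1|s|^p-C$. We always assume $u_{\rm D}\in W^{1-1/p,p}(\partial\Omega)$ and $f\in W^{-1,p'}(\Omega)$. Further conditions on $f$ are additional to this one.

With $\mathcal Y^p(\Omega;\mathbb R^n)$ denoting the $L^p$-Young measures, the relaxed problem is

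$$(\mathfrak{RP})\qquad\left\{\begin{array}{ll}\text{Minimize}&\displaystyle\bar\Phi(u,\nu):=\int_\Omega\int_{\mathbb R^n}F(s)\,\nu_x(\mathrm ds)\,\mathrm dx-\langle f,u\rangle,\\[2mm] \text{subject to}&\displaystyle\int_{\mathbb R^n}s\,\nu_x(\mathrm ds)=\nabla u(x)\quad\text{for a.a. }x\in\Omega,\\[2mm] &u\in W^{1,p}(\Omega),\quad\nu\in\mathcal Y^p(\Omega;\mathbb R^n),\quad u|_{\partial\Omega}=u_{\rm D}.\end{array}\right.$$

It has solutions. An admissible pair solves it if and only if $\int F\,\mathrm d\nu_x=W(\nabla u(x))$ a.e. and $u$ minimizes

$$I(u):=\int_\Omega W(\nabla u)\,\mathrm dx-\langle f,u\rangle$$

under the boundary condition; see [18]. We call such $u$ a *minimizer*. The minimizers are exactly the weak solutions of

$$-\operatorname{div}\sigma=f,\qquad\sigma=DW(\nabla u),\tag{2.2}$$

with $u|_{\partial\Omega}=u_{\rm D}$.

Set $\mathcal B(s,\tilde s):=W(s)-W(\tilde s)-DW(\tilde s)\cdot(s-\tilde s)\ge0$. If $|s|,|\tilde s|\le R$ and $\Lambda>0$ is a Lipschitz constant of $DW$ on $B_{3R}$, then

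$$\Lambda^{-1}|DW(s)-DW(\tilde s)|^2\le\big(DW(s)-DW(\tilde s)\big)\cdot(s-\tilde s)=\mathcal B(s,\tilde s)+\mathcal B(\tilde s,s).\tag{2.3}$$

Indeed, with $\zeta=DW(s)-DW(\tilde s)$ we have $0\le\mathcal B(s-\zeta/\Lambda,\tilde s)\le\mathcal B(s,\tilde s)-|\zeta|^2/(2\Lambda)$, and $s,\tilde s$ can be exchanged. Testing (2.2) with the difference of two minimizers and using (2.3) shows that they have the same stress $\sigma$.

The next lemma is standard, cf. [5]. We write $\delta_tg:=g(\cdot+t)-g$.

**Lemma 2.1.** *Let $u\in W^{1,2}_{\rm loc}(U)$ solve (2.2) in an open set $U$. Assume either that $\nabla u$ is bounded and $f\in L^1_{\rm loc}$, or that $DW$ is globally Lipschitz and $f\in L^2_{\rm loc}$. Then, for $\eta\in C_c^\infty(U)$ and $|t|<\operatorname{dist}(\operatorname{supp}\eta,\partial U)$,*

$$\frac1\Lambda\int\eta^2|\delta_t\sigma|^2\le\int\eta^2\,\delta_t\sigma\cdot\delta_t\nabla u\le2\int\eta^2|\delta_tf|\,|\delta_tu|+4\Lambda\int|\nabla\eta|^2|\delta_tu|^2.\tag{2.4}$$

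*In particular, $\sigma\in W^{1,2}_{\rm loc}$ if $f\in W^{1,2}_{\rm loc}$.*

*Proof.* Test the equation for $\delta_t\sigma$ with $\eta^2\delta_tu$ and use (2.3) and Young's inequality. □

We also need the following fact [10, Sect. 2.4.3]. If $g\in L^1_{\rm loc}(U)$ and $0\le m<n$, then

$$\lim_{r\to0}r^{-m}\int_{B_r(x)}|g|=0\qquad\text{for }\mathcal H^m\text{-a.a. }x\in U.\tag{2.5}$$

Here $\mathcal H^m$ is the outer Hausdorff measure. The mean of $g$ over a ball $B$ is denoted by $(g)_B$, and $\operatorname{mo}(g;B):=(|g-(g)_B|)_B$ is its mean oscillation. The superdifferential $\partial^+w(x)$ is the set of all $\xi$ with $w(y)\le w(x)+\xi\cdot(y-x)+o(|y-x|)$.

## 3. Uniqueness under directional strict convexity

Let $E\subset\mathbb R^n$ be a linear subspace of codimension $k$, $1\le k\le n-1$. We split vectors as $x=(x',x'')\in E^\perp\times E$. Our convexity assumption is that

$$W\text{ is strictly convex on every line parallel to }E.\tag{3.1}$$

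We say that $W$ is *uniformly elliptic outside a ball* if there are $R_0,c_3>0$ and $W_0\in C^2(\mathbb R^n)$ such that

$$W=W_0\ \text{ on }\{|s|\ge R_0\},\qquad c_3^{-1}(1+|s|)^{p-2}\,\mathrm{Id}\le D^2W_0(s)\le c_3(1+|s|)^{p-2}\,\mathrm{Id}\ \text{ on }\mathbb R^n.\tag{3.2}$$

This holds if $F$ itself equals such a $W_0$ outside a ball, because the tangent planes of $W_0$ at distant points then lie below $F$. We consider two situations:

**(A)** $f\in L^k_{\rm loc}(\Omega)$, and some minimizer belongs to $W^{1,\infty}(\Omega)$.

**(B)** $k\le2$, $f\in L^2_{\rm loc}(\Omega)$, and (3.2) holds.

### 3.1. Removing the load

The first step does not use (3.1).

**Proposition 3.1.** *Assume* (A) *or* (B), *and suppose that there are two different minimizers. Let $U=\mathbb R^n$ in case* (A) *and $U=B_{1/4}$ in case* (B). *Then there are $\xi\in E\setminus\{0\}$ and Lipschitz functions $\bar u,\bar v$ on $U$ such that, with $\bar w:=\bar v-\bar u$,*

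$$\bar\sigma:=DW(\nabla\bar u)=DW(\nabla\bar v),\qquad\operatorname{div}\bar\sigma=0,\qquad\bar w(0)=0,\qquad\bar w(x)\le\xi\cdot x\ \text{ in }U.\tag{3.3}$$

*Proof.* Let $u\ne v$ be minimizers, and extend $w:=v-u$ by zero. In case (A) the common stress is bounded, hence so are both gradients. In case (B) every nontrivial segment on which $W$ is affine lies in $\bar B_{R_0}$, so

$$|\nabla w|\le2R_0,\qquad\nabla w=0\ \text{ a.e. on }\{|\nabla u|>R_0\}.\tag{3.4}$$

In both cases $w$ is Lipschitz on $\mathbb R^n$. We may assume $\max w>0$.

*Step 1: choice of a point.* The function $g(x''):=\max_{x'}w(x',x'')$ on $E$ is nonnegative, Lipschitz, compactly supported, and not identically zero. So it has a nonzero gradient on a set of positive $(n-k)$-dimensional measure, and $g>0$ there. If $x''$ lies in this set and $x=(x',x'')$ realizes the maximum, then $x\in\Omega$ and $(0,\nabla g(x''))\in\partial^+w(x)$. Projections do not increase Hausdorff measure, so these points $x$ form a set of positive $\mathcal H^{n-k}$-measure.

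Put $\ell=k$ in case (A) and $\ell=2$ in case (B). Since $n-\ell\le n-k$, (2.5) provides $x_0\in\Omega$ and $\xi\in E\setminus\{0\}$ with

$$\xi\in\partial^+w(x_0),\qquad r^{\ell-n}\int_{B_r(x_0)}|f|^\ell\to0.$$

Define

$$u_r(x):=\frac{u(x_0+rx)-(u)_{B_{r/2}(x_0)}}r,\quad w_r(x):=\frac{w(x_0+rx)-w(x_0)}r,\quad f_r(x):=rf(x_0+rx).$$

Then $u_r$ and $v_r:=u_r+w_r$ have a common stress $\sigma_r$ with $-\operatorname{div}\sigma_r=f_r$, and

$$f_r\to0\ \text{ in }L^\ell_{\rm loc}(\mathbb R^n),\qquad w_r(0)=0,\qquad\limsup_{r\to0}w_r(x)\le\xi\cdot x.\tag{3.5}$$

*Step 2: in case* (B), *$u_r$ is bounded in $W^{1,p}(B_{1/2})$ as $r\to0$.* Let $z_r\in u_r+W_0^{1,p}(B_1)$ solve $\operatorname{div}DW_0(\nabla z_r)=0$. Test both equations with $u_r-z_r$. Since $DW-DW_0$ is bounded and $p\ge2$,

$$\|\nabla(u_r-z_r)\|^p_{L^p(B_1)}\le C\big(1+\|f_r\|_{L^2(B_1)}\big)\|\nabla(u_r-z_r)\|_{L^p(B_1)}.$$

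Hence $\|\nabla(u_r-z_r)\|_{L^p(B_1)}\le C$ for $r\le r_0$. By [9, Theorem 3.1 and (3.11)] there is $\alpha>0$ such that, for $0<\delta<1$,

$$\operatorname{mo}(\nabla z_r;B_\delta)\le C\delta^\alpha\operatorname{mo}(\nabla z_r;B_1),\qquad\sup_{B_{1/2}}|\nabla z_r|\le C\big(1+\|\nabla z_r\|_{L^1(B_1)}\big).\tag{3.6}$$

For a small fixed $\delta$, the function $\phi(r):=\operatorname{mo}(\nabla u_r;B_1)$ therefore satisfies $\phi(\delta r)\le\frac12\phi(r)+C$. It is bounded on $[\delta r_0,r_0]$, and hence on $(0,r_0]$.

Suppose that $|(\nabla u_r)_{B_1}|\to\infty$ along a sequence $r\to0$. Chebyshev's inequality gives $|B_1\cap\{|\nabla u_r|\le R_0\}|\to0$. By (3.4), $w_r\to0$ uniformly on $B_1$, which contradicts (3.5). Thus $\nabla u_r$ and $\nabla z_r$ are bounded in $L^1(B_1)$, and the second estimate in (3.6) proves the claim.

*Step 3: the limit.* We work locally in $\mathbb R^n$ in case (A), and in $B_{1/2}$ in case (B). Along a subsequence, $u_r\to\bar u$ weakly in $W^{1,p}$ and strongly in $L^p$, with uniform convergence in case (A). Moreover, $w_r\to\bar w$ uniformly and $\sigma_r\rightharpoonup\bar\sigma$ in $L^{p'}$. Then $\operatorname{div}\bar\sigma=0$, and for every test function $\eta$,

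$$\int\eta\,\sigma_r\cdot\nabla u_r=\int\eta f_ru_r-\int u_r\,\sigma_r\cdot\nabla\eta\ \longrightarrow\ -\int\bar u\,\bar\sigma\cdot\nabla\eta=\int\eta\,\bar\sigma\cdot\nabla\bar u.$$

We conclude by Minty's argument. The inequality $(\sigma_r-DW(s))\cdot(\nabla u_r-s)\ge0$ passes to the limit for every $s\in\mathbb R^n$, so $\bar\sigma=DW(\nabla\bar u)$. The same applies to $\bar v:=\bar u+\bar w$. With (3.5), this gives (3.3).

In case (A) the limits are Lipschitz. In case (B), $\bar u$ is a local minimizer for a density that has $p$-growth and is $p$-uniformly convex outside a ball. Such minimizers are locally Lipschitz [11, Theorem 2.7]. □

### 3.2. Codimension one and two

For $R>0$ consider the compact set

$$\mathcal D_R:=\{s-\tilde s;\ |s|,|\tilde s|\le R,\ DW(s)=DW(\tilde s)\}.$$

Condition (3.1) implies $\mathcal D_R\cap E=\{0\}$.

**Lemma 3.2.** *Let $|\nabla u|,|\nabla v|\le R$ and $\sigma=DW(\nabla u)=DW(\nabla v)$ near $x$. If $\operatorname{mo}(\sigma;B_r(x))\to0$ as $r\to0$, then $\partial^+(v-u)(x)\subset\mathcal D_R$.*

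*Proof.* Rescale $w=v-u$ and $\sigma$ about $x$ as above. Along a subsequence, $w_r\to w_0$ uniformly on $B_1$, and $\sigma_r$ converges a.e. to a constant $\sigma_0$. The set $K:=\{|s|\le R;\ DW(s)=\sigma_0\}$ is compact and convex, and $\operatorname{dist}(\nabla w_r,K-K)\to0$ a.e. By convexity, $\nabla w_0\in K-K$ a.e. For $\zeta\in\partial^+w(x)$ we obtain

$$\zeta\cdot y\ge w_0(y)\ge\min_{a\in K-K}a\cdot y\qquad\text{for all }y\in B_1.$$

The separation theorem gives $\zeta\in K-K\subset\mathcal D_R$. □

**Theorem 3.3.** *Let (2.1) hold, and let (3.1) hold for a subspace $E\neq\{0\}$ of codimension $k\in\{1,2\}$. In each of the situations* (A) *and* (B), *the minimizer is unique.*

*Proof.* Otherwise Proposition 3.1 provides $\bar u,\bar v,\xi$ satisfying (3.3), with $|\nabla\bar u|,|\nabla\bar v|\le R$, say. By Lemma 2.1, $\bar\sigma\in W^{1,2}_{\rm loc}(U)$. Poincaré's inequality gives

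$$\operatorname{mo}(\bar\sigma;B_r(x))^2\le Cr^{2-n}\int_{B_r(x)}|\nabla\bar\sigma|^2.$$

Since $n-k\ge n-2$, it follows from (2.5) and Lemma 3.2 that

$$\partial^+\bar w(x)\subset\mathcal D_R\qquad\text{for }\mathcal H^{n-k}\text{-a.a. }x\in U.\tag{3.7}$$

By compactness there is $\varepsilon\in(0,1/8)$ such that no $\zeta\in\mathcal D_R$ satisfies both $|\zeta'|\le2\varepsilon$ and $|\zeta''|\ge|\xi|/2$. We use a quadratic penalization, as in the theory of viscosity solutions, and set

$$g(x''):=\max_{|x'|\le\varepsilon}\big(\bar w(x',x'')-|x'|^2\big),\qquad|x''|<\varepsilon.$$

This function is Lipschitz, with $g(0)=0$ and $g(x'')\le\xi\cdot x''$. Hence $|\nabla g|\ge|\xi|/2$ on a subset of positive measure of every ball about $0$ in $E$. A maximizing $x'$ satisfies

$$|x'|^2\le\bar w(x',x'')-\bar w(0,x'')\le(|\xi|+2R)|x''|,$$

so $|x'|<\varepsilon$ for small $x''$. If $g$ is differentiable at such an $x''$, then $(2x',\nabla g(x''))\in\partial^+\bar w(x',x'')$. Therefore $\partial^+\bar w\not\subset\mathcal D_R$ on a set whose projection onto $E$ has positive measure. This contradicts (3.7). □

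**Remark 3.4.** Under the assumptions of the theorem, every infimizing sequence of $(\mathfrak P)$ converges weakly to the same limit. Condition (1.1) implies (3.1) with $E=\mathbb Rs^*$, so for $n\le3$ our convexity assumption is weaker than (1.1).

## 4. Two wells with unequal moduli

In this section $p=2$ and

$$F(s)=\min_{i=1,2}\Big(\frac12C_i(s-s_i)\cdot(s-s_i)+\gamma_i\Big),\tag{4.1}$$

with symmetric positive definite matrices $C_i$. We assume that $F$ is not convex.

### 4.1. The coexistence quadric

The conjugate of $F$ is $F^*=\max(q_1,q_2)$, where $q_i(\sigma)=\frac12C_i^{-1}\sigma\cdot\sigma+s_i\cdot\sigma-\gamma_i$. It is strongly convex, so $DW$ is globally Lipschitz and (2.1) holds. Put

$$q:=q_1-q_2,\qquad M:=C_1^{-1}-C_2^{-1},\qquad b:=s_1-s_2.$$

The function $q$ takes both signs, since otherwise $F$ would equal one of the two quadratics. The matrix $M$ is definite, or singular, exactly if $C_1-C_2$ is. The relation $\sigma=DW(s)$ means $s\in\partial F^*(\sigma)$, that is,

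$$s=Dq_2(\sigma)+\theta Dq(\sigma),\qquad\theta\in[0,1],\quad\theta=0\text{ if }q(\sigma)<0,\quad\theta=1\text{ if }q(\sigma)>0.\tag{4.2}$$

Thus the difference $w$ of two functions with the same stress $\sigma$ satisfies

$$\nabla w=\vartheta\,Dq(\sigma),\qquad|\vartheta|\le1,\qquad\vartheta\,q(\sigma)=0.\tag{4.3}$$

The truncation $(w-t)_+$ also satisfies (4.3), with $\vartheta\mathbf 1_{\{w>t\}}$ in place of $\vartheta$.

If $M$ is invertible, we write

$$\tau:=\sigma+M^{-1}b,\qquad q(\sigma)=\tfrac12(M\tau\cdot\tau-\kappa),\qquad\kappa:=b\cdot M^{-1}b+2(\gamma_1-\gamma_2).$$

Exchanging the wells changes the signs of $M$ and $\kappa$. We number them so that $\kappa\ge0$ and, if $\kappa=0$, so that $M$ has at most $n/2$ positive eigenvalues. The *index* $k$ of $F$ is then the number of positive eigenvalues of $M$. If $M$ is singular, we define the index to be $1$ and fix a unit vector $e\in\ker M$.

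If $M$ is not definite, then $1\le k\le n-1$, and we set

$$E:=\begin{cases}\text{the sum of the negative eigenspaces of }M&\text{if }M\text{ is invertible},\\ e^\perp&\text{if }M\text{ is singular and }b\cdot e\ne0,\\ \mathbb Re&\text{if }M\text{ is singular and }b\cdot e=0.\end{cases}$$

In the first two cases $E$ has codimension $k$. In the third, uniqueness will be immediate.

**Lemma 4.1.** *If $M$ is not definite, then for every $R>0$ there is $c_R>0$ such that*

$$\big(DW(s)-DW(\tilde s)\big)\cdot(s-\tilde s)\ge c_R|s-\tilde s|^2\qquad\text{if }|s|,|\tilde s|\le R\text{ and }s-\tilde s\in E.\tag{4.4}$$

*In particular, (3.1) holds.*

*Proof.* For $\hat\sigma$ in a bounded part of $\{q=0\}$, the vector $a=Dq(\hat\sigma)$ satisfies $|a|\le C|a'|$. In the three cases this follows from $a\cdot M^{-1}a=\kappa\ge0$, from $a\cdot e=b\cdot e\neq0$, and from $a\cdot e=0$, respectively.

Let $(\sigma,\theta)$ and $(\tilde\sigma,\tilde\theta)$ correspond to $s$ and $\tilde s$ in (4.2). If $\theta=\tilde\theta$, then $|s-\tilde s|\le C|\sigma-\tilde\sigma|$. Otherwise $q$ has a zero $\hat\sigma\in[\sigma,\tilde\sigma]$, and

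$$|s-\tilde s-(\theta-\tilde\theta)Dq(\hat\sigma)|\le C|\sigma-\tilde\sigma|.$$

Projecting onto $E^\perp$ gives $|(\theta-\tilde\theta)Dq(\hat\sigma)|\le C|\sigma-\tilde\sigma|$, so again $|s-\tilde s|\le C|\sigma-\tilde\sigma|$. Now apply (2.3). □

### 4.2. A conservation law

We use the chain rule that follows from the commutator lemma of DiPerna and Lions [8, Lemma II.1]. For a vector field $X\in W^{1,2}_{\rm loc}$ and $z\in L^2_{\rm loc}$, write $X\cdot\nabla z:=\operatorname{div}(zX)-z\operatorname{div}X$. If $X\cdot\nabla z\in L^1_{\rm loc}$ and $\beta\in C^1(\mathbb R)$ has a bounded derivative, then

$$X\cdot\nabla\beta(z)=\beta'(z)\,X\cdot\nabla z.\tag{4.5}$$

This allows us to replace $\vartheta$ by $|\vartheta|$ in the classical energy-momentum identity.

**Lemma 4.2.** *Let $w,\sigma\in W^{1,2}_{\rm loc}(U)$ satisfy (4.3), and let $f=-\operatorname{div}\sigma$. Then $V:=|\vartheta|Dq(\sigma)$ is curl-free. If $M$ is invertible, then for every $\xi\in\mathbb R^n$,*

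$$\operatorname{div}\big(z\tau-\kappa|\vartheta|M^{-1}\xi\big)=-fz,\qquad z:=|\vartheta|\,\tau\cdot\xi.\tag{4.6}$$

*Proof.* Let $a=Dq(\sigma)$ and $X=a_je_i-a_ie_j$, where $e_i$ are the coordinate vectors. Since $\vartheta a$ is a gradient, $\operatorname{div}(\vartheta X)=0$. By (4.5),

$$\operatorname{div}(\beta(\vartheta)X)=\big(\beta(\vartheta)-\vartheta\beta'(\vartheta)\big)\operatorname{div}X.$$

For $\beta(t)=(\varepsilon^2+t^2)^{1/2}$ the bracket lies in $[0,\varepsilon]$. Letting $\varepsilon\to0$ gives $\partial_iV_j=\partial_jV_i$.

Every curl-free $V\in L^2_{\rm loc}$ satisfies

$$\partial_j(\tau\cdot V)-\operatorname{div}(V_j\tau)=V\cdot\partial_j\tau+fV_j,$$

as one sees by mollifying $V$. In our case $\tau\cdot V=\kappa|\vartheta|$. Also $V\cdot\partial_j\tau=|\vartheta|\,\partial_j(q(\sigma))=0$, because the gradient of $q(\sigma)\in W^{1,1}_{\rm loc}$ vanishes a.e. on its zero set. Multiplying by $-(M^{-1}\xi)_j$ and summing over $j$ yields (4.6). □

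**Lemma 4.3.** *In the setting of Lemma 4.2, let $M$ be invertible, $\kappa\ge0$, and $\xi\cdot M^{-1}\xi<0$. Assume one of the following:*

(i) *$f$ is bounded and $\vartheta$ has compact support in $U$;*

(ii) *$U=\mathbb R^n$, $f=0$, $\sigma$ is bounded, and $\vartheta=0$ on a half-space $\{\xi\cdot x<c\}$.*

*Then $M^{-1}\xi\cdot\nabla w=0$ a.e.*

*Proof.* Since $|M^{-1}\xi\cdot\nabla w|=|z|$, we have to show $z=0$. We construct a field $J\in L^1_{\rm loc}$ that vanishes where $\vartheta=0$ and satisfies, for some $K>0$,

$$|J|\le K(1+|\tau|)\,J\cdot\xi,\qquad|\operatorname{div}J|\le K|f|\,J\cdot\xi.\tag{4.7}$$

If $\kappa>0$, take the field in (4.6). Then

$$J\cdot\xi=|\vartheta|\big((\tau\cdot\xi)^2+\kappa|\xi\cdot M^{-1}\xi|\big)\ge c_0(|z|+|\vartheta|)$$

with $c_0>0$, and (4.7) follows.

If $\kappa=0$, then (4.6) says that $\tau\cdot\nabla z=0$. Fix $\varepsilon>0$ and an odd $C^1$ function $\beta$ with bounded derivative that vanishes on $[0,\varepsilon]$ and is positive on $(\varepsilon,\infty)$. By (4.5), $J:=\beta(z)\tau$ has divergence $-f\beta(z)$. Since $|\vartheta|\le1$, we have $J\cdot\xi\ge\varepsilon|\beta(z)|$, and (4.7) follows again.

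As $\varepsilon$ is arbitrary, it suffices in both cases to prove $J\cdot\xi=0$. Under (i), test with $\exp(t\xi\cdot x)$ to obtain

$$t\int\exp(t\xi\cdot x)\,J\cdot\xi\le K\|f\|_{L^\infty}\int\exp(t\xi\cdot x)\,J\cdot\xi,$$

and take $t$ large.

Under (ii), $\operatorname{div}J=0$ and $|J|\le K_1J\cdot\xi$ for some $K_1>0$. The support of $\varphi(x)=(t-2K_1\xi\cdot x-|x|)_+$ meets $\{\xi\cdot x\ge c-1\}$ in a compact set. So $\varphi$ is an admissible test function, and

$$0=\int J\cdot\nabla\varphi\le-K_1\int_{\{\varphi>0\}}J\cdot\xi.$$

Now let $t\to\infty$. □

### 4.3. The classification

**Theorem 4.4.** *Let $n\ge2$, and let $F$ in (4.1) be nonconvex.*

(i) *Suppose that $C_1-C_2$ is not definite, and let $k$ be the index of $F$. Then $(\mathfrak{RP})$ has exactly one solution $(u,\nu)$ in each of the following cases:*

 (a) *$f\in L^k_{\rm loc}(\Omega)$, and some minimizer belongs to $W^{1,\infty}(\Omega)$;*

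 (b) *$f\in L^\infty(\Omega)\cap W^{1,2}_{\rm loc}(\Omega)$, and $u_{\rm D}$ is Hölder continuous.*

(ii) *Suppose that $C_1-C_2$ is positive or negative definite. Then for every $\Omega$ there are an affine $u_{\rm D}$ and an $f\in C_c^\infty(\Omega)$ with a continuum of smooth minimizers.*

*Proof.* (i) Since $\int F\,\mathrm d\nu_x=\sigma\cdot\nabla u-F^*(\sigma)$, the measure $\nu_x$ is supported where $F(s)=\sigma\cdot s-F^*(\sigma)$. This set is contained in $\{Dq_1(\sigma),Dq_2(\sigma)\}$, so $\nu_x$ is determined by its barycenter. It remains to show that the difference $w$ of two minimizers vanishes.

If $M$ is singular and $b\cdot e=0$, then (4.3) gives $e\cdot\nabla w=0$, and hence $w=0$. We exclude this case from now on.

*Case* (a). For singular $M$, apply Lemma 4.1 and Theorem 3.3. For invertible $M$, suppose $w\ne0$ and take $\bar w,\bar\sigma,\xi$ from Proposition 3.1. Then $\xi\cdot M^{-1}\xi<0$, and $\bar\sigma\in W^{1,2}_{\rm loc}\cap L^\infty(\mathbb R^n)$ by Lemma 2.1. The function $\tilde w:=(\bar w+1)_+$ vanishes on $\{\xi\cdot x<-1\}$. By Lemma 4.3(ii) it is constant on the line $\mathbb RM^{-1}\xi$, which meets that half-space. This contradicts $\tilde w(0)=1$.

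*Case* (b). Lemma 2.1 gives $\sigma\in W^{1,2}_{\rm loc}(\Omega)$. Under the growth and coercivity bounds stated after (2.1), solutions of (2.2) with bounded load and Hölder boundary values are continuous on $\bar\Omega$ [13, Ch. 4]. So $\tilde w:=(w-t)_+$ has compact support in $\Omega$ for each $t>0$.

For invertible $M$, Lemma 4.3(i) with any $\xi\in E\setminus\{0\}$ gives $\tilde w=0$. For singular $M$, consider the field $V$ associated with $\tilde w$ in Lemma 4.2. It is curl-free and compactly supported, so for $i\ne j$,

$$\int V_j=\int V_j\,\partial_ix_i=\int V_i\,\partial_jx_i=0.$$

Hence $0=\int V\cdot e=(b\cdot e)\int_{\{w>t\}}|\vartheta|$, and again $\tilde w=0$. Thus $w\le0$, and $w=0$ by symmetry.

(ii) With our numbering of the wells, $M$ is positive definite and $\kappa>0$, because $q$ changes sign. Assume $0\in\Omega$ and put

$$A:=C_2^{-1},\quad\sigma_0:=-M^{-1}b,\quad N(x):=(\kappa\,Ax\cdot M^{-1}Ax)^{1/2},\quad T(x):=\frac{\kappa M^{-1}Ax}{N(x)}.$$

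Then $\nabla N=AT$ and $MT\cdot T=\kappa$ for $x\neq0$. For small $\delta>0$ choose $\chi\in C_c^\infty((0,\infty))$ with $|\chi'|\le1$ such that $\chi(N)$ has compact support in $\Omega$ and $\chi'(N)=1$ on the shell $S:=\{\delta\le Ax\cdot x\le2\delta\}$. Set

$$u(x):=Dq_2(\sigma_0)\cdot x+\chi(N(x)),\qquad\sigma:=\sigma_0+\chi'(N)T,\qquad f:=-\operatorname{div}\sigma\in C_c^\infty(\Omega).$$

Then $\nabla u=Dq_2(\sigma)$ and $q(\sigma)\le0$, with equality on $S$.

Let $\psi$ be smooth and nondecreasing, constant on $(-\infty,\delta]$, and zero on $[2\delta,\infty)$. The gradient of $\psi(Ax\cdot x)$ vanishes off $S$ and equals $(2N\psi'/\kappa)\,Dq(\sigma)$ on $S$. If $\psi'$ is small, (4.2) shows that $u+\psi(Ax\cdot x)$ has the stress $\sigma$. All these functions are minimizers with the same affine boundary values. □

**Remark 4.5.** By (4.2), condition (1.1) forces $s^*\cdot Dq=0$ on $\{q=0\}$. If $M$ is invertible, the quadric $\{M\tau\cdot\tau=\kappa\}$ spans $\mathbb R^n$, so (1.1) fails. Thus (1.1) holds only for a nowhere dense set of pairs of moduli, whereas Theorem 4.4(i) covers the open set where $C_1-C_2$ is indefinite. Part (ii) extends the known failure of uniqueness for nonconstant loads, cf. [15], to every definite double well.

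## 5. An a-priori error estimate

In codimension one the argument can be made quantitative by mollifying instead of blowing up.

**Theorem 5.1.** *Assume (2.1), and let (4.4) hold for a hyperplane $E$ and every $R>0$. Let $f\in W^{1,1}(\Omega)$, let $u$ be a minimizer, and let $v\in W^{1,p}(\Omega)$ satisfy $v|_{\partial\Omega}=u_{\rm D}$. If $|\nabla u|,|\nabla v|\le R$, then*

$$\|v-u\|_{L^2(\Omega)}\le C\big(I(v)-I(u)\big)^{1/5}.\tag{5.1}$$

*For $n=2$ the same estimate holds in $L^\infty(\Omega)$. The constant depends only on $\Omega$, $W$, $E$, $R$, and $\|\nabla f\|_{L^1(\Omega)}$.*

*Proof.* Extend $w:=v-u$ by zero. It has Lipschitz constant $L:=2R$, so it suffices to prove the bound $C\varepsilon^{1/5}$ whenever

$$\int_\Omega\mathcal B(\nabla v,\nabla u)=I(v)-I(u)\le\varepsilon,\qquad0<\varepsilon\le1.$$

Put $\rho:=\varepsilon^{1/5}$, $r:=\rho^3/4$, and $\Omega_\rho:=\{x\in\Omega;\ \operatorname{dist}(x,\partial\Omega)>\rho\}$. Since $|\Omega\setminus\Omega_{4\rho}|\le C\rho$, (2.4) gives

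$$\int_{\Omega_\rho}\big(|\delta_t\sigma|^2+\delta_t\sigma\cdot\delta_t\nabla u\big)\le C\frac{r^2}\rho\qquad\text{for }|t|\le2r.\tag{5.2}$$

*Step 1: a nonnegative density.* Define

$$G(y,z):=\mathcal B(\nabla u(y),\nabla u(z))+\mathcal B(\nabla v(y),\nabla u(z)),\qquad H(y):=(G(y,\cdot))_{B_{2r}(y)}.$$

We claim that

$$\int_{\Omega_{3\rho}}H\le\varepsilon+Cr^2/\rho.\tag{5.3}$$

The definition of $\mathcal B$ gives

$$G(y,y+t)=\mathcal B(\nabla v(y),\nabla u(y))+2\mathcal B(\nabla u(y),\nabla u(y+t))-\delta_t\sigma(y)\cdot\nabla w(y).$$

Choose $\chi\in C_c^\infty(\Omega_{2\rho};[0,1])$ with $\chi=1$ on $\Omega_{3\rho}$ and $|\nabla^j\chi|\le C\rho^{-j}$ for $j=1,2$. Multiply the identity by $\chi(y)$ and integrate. The first term contributes at most $\varepsilon$. The second contributes at most $Cr^2/\rho$, by (2.3) and (5.2).

For the third term we add the contributions of $t$ and $-t$. Summation by parts and (2.2) give

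$$-\int\chi\nabla w\cdot(\delta_t\sigma+\delta_{-t}\sigma)=\int\delta_t(\chi w)\,\delta_tf-\int\delta_t(w\nabla\chi)\cdot\delta_t\sigma.$$

We have $|w|\le3L\rho$ on the support of $\nabla\chi$. Hence $\chi w$ and $w\nabla\chi$ have Lipschitz constants $C$ and $C/\rho$, respectively. The first integral on the right is therefore $O(r^2)$. The second extends over a subset of $\Omega_\rho\setminus\Omega_{4\rho}$, so by (5.2) its modulus is at most

$$C\,\frac r\rho\,\rho^{1/2}\Big(\frac{r^2}\rho\Big)^{1/2}=C\frac{r^2}\rho.$$

Averaging over $t\in B_{2r}$ proves (5.3).

*Step 2: maximization over lines.* Let $u^r,v^r,w^r$ be standard mollifications at scale $r$, and set $g(x''):=\max_{x'}w^r(x',x'')$. Suppose that $g$ is differentiable at $x''$ and $g(x'')>5L\rho$. A maximum point $x=(x',x'')$ then lies in $\Omega_{4\rho}$, and

$$P_2-P_1=(0,\nabla g(x''))\in E,\qquad P_1:=\nabla u^r(x),\quad P_2:=\nabla v^r(x).$$

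For a.a. $z\in B_r(x)$, we obtain from (4.4), the nonnegativity of $\mathcal B$, and Jensen's inequality that

$$\begin{aligned}\frac{c_R}4|\nabla g(x'')|^2&\le W(P_1)+W(P_2)-2W\Big(\frac{P_1+P_2}2\Big)\\&\le\mathcal B(P_1,\nabla u(z))+\mathcal B(P_2,\nabla u(z))\le Cr^{-n}\int_{B_r(x)}G(y,z)\,\mathrm dy.\end{aligned}$$

Averaging over $z$ yields

$$|\nabla g(x'')|^2\le Cr^{-n}\int_{\{y\in\Omega_{3\rho};\ |y''-x''|<r\}}H(y)\,\mathrm dy.$$

We integrate over $x''$, using $\dim E=n-1$ and (5.3), and find

$$\int_E|\nabla(g-5L\rho)_+|^2\le\frac Cr\Big(\varepsilon+\frac{r^2}\rho\Big)\le C\rho^2.$$

The function $(g-5L\rho)_+$ is supported in a fixed bounded set. Its $L^2$-norm, and for $n=2$ its maximum, is thus at most $C\rho$. Since $w(x)\le g(x'')+Lr$, this proves the estimate for $w_+$. Step 2 applies equally to $-w$. □

We now turn to the discretization of [3]. Let $\Omega$ be polyhedral, and let $V_h$ be the space of continuous piecewise affine functions on a triangulation of $\Omega$. Assume that $u_{\rm D}$ is the trace of an element of $V_h$. Let $\omega\subset\mathbb R^n$ be a compact convex polytope, triangulated with mesh size $d$. The linear program $(\mathfrak{RP}_{d,h})$ is the restriction of $(\mathfrak{RP})$ to displacements in $V_h$ and elementwise constant measures supported in the nodes of $\omega$.

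**Corollary 5.2.** *Let $W,f,u,R$ be as in Theorem 5.1. Suppose that $F-\frac K2|\cdot|^2$ is concave on $\omega$ for some $K\ge0$, and that $(F|_\omega)^{**}=W$ on $\bar B_R\subset\omega$. Then every solution of $(\mathfrak{RP}_{d,h})$ satisfies*

$$\|u-u_{d,h}\|_{L^2(\Omega)}\le C\big(d+\|\nabla(u-v_h)\|_{L^2(\Omega)}\big)^{2/5}$$

*for all $v_h\in V_h$ with $v_h|_{\partial\Omega}=u_{\rm D}$ and $|\nabla v_h|\le R$. The constant is independent of $d$ and $h$.*

*Proof.* On each element choose a finitely supported probability measure on $\omega$ with barycenter $\nabla v_h$ and energy $W(\nabla v_h)$. Distribute each atom to the vertices of a simplex containing it, according to its barycentric coordinates. This preserves the barycenter and raises the energy by at most $Kd^2/2$. Hence

$$I(u_{d,h})\le\bar\Phi(u_{d,h},\nu_{d,h})\le I(v_h)+Cd^2\le I(u)+C\|\nabla(u-v_h)\|^2_{L^2(\Omega)}+Cd^2.$$

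Since $\nabla u_{d,h}\in\omega$, Theorem 5.1 applies with a radius depending only on $\omega$. □

**Remark 5.3.** For $n=2$, the assumptions on the density hold for every double well (4.1) with $C_1-C_2$ not definite, provided $\omega$ is large enough; see Lemma 4.1. We do not claim that the exponent $1/5$ is optimal.

## 6. Illustrative example: a spindle

Fix $1\le k\le n-1$, write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and consider

$$F(s):=\min\Big\{\frac13|s'|^2+|s''|^2+\frac14,\ \frac12|s|^2\Big\}.\tag{6.1}$$

Here $q(\sigma)=\frac14(|\sigma'|^2-|\sigma''|^2-1)$, the index is $k$, and $E=\{0\}\times\mathbb R^{n-k}$. Set

$$\varrho(x):=(1+|x'|)^2+|x''|^2,\qquad\Omega:=\{\varrho<3/2\},\qquad u(x):=\big((1+|x'|)^2-|x''|^2\big)^{1/2}.$$

The domain $\Omega$ is bounded and convex, and $1/2\le u^2\le3/2$ on it.

**Proposition 6.1.** *For $F$ in (6.1), $u_{\rm D}=u|_{\partial\Omega}$, and $f=-\Delta u$, the Lipschitz functions*

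$$u_t:=u+t(\varrho-3/2),\qquad0\le t\le1/5,$$

*are all minimizers. If $k\ge2$, then $|f|\le C/|x'|$, so $f\in L^m(\Omega)$ for every $m<k$. If $k=1$, then $f$ is a finite measure. The same minimizers occur for a convex density that satisfies (2.1), (3.1), and (3.2) with $p=2$.*

*Proof.* We have

$$\sigma:=\nabla u=\frac1u\Big((1+|x'|)\frac{x'}{|x'|},\,-x''\Big),\qquad q(\sigma)=0,\qquad Dq(\sigma)=\frac{\nabla\varrho}{4u}.$$

Since $Dq_2(\sigma)=\sigma$, the gradient of $u_t$ has the form (4.2) with $\theta=4tu\in[0,1]$. So $u_t$ solves (2.2). For $k\ge2$ the field $x'/|x'|$ belongs to $W^{1,1}_{\rm loc}$, with gradient bounded by $C/|x'|$. For $k=1$ it is of bounded variation. This proves the statements about $f$.

For the last assertion, let $W_0(s):=2|s|^2-K$, with $K$ so large that $W_0\le W-1$ on an open ball containing all $\nabla u_t$. Outside a larger ball, $W_0\ge W+1$. Take a smooth convex function $\mu$ with $\mu(t)=t_+$ for $|t|\ge1$, and put

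$$\widetilde W:=W+\mu(W_0-W).$$

The map $(\alpha,\beta)\mapsto\alpha+\mu(\beta-\alpha)$ is convex, nondecreasing in each variable, and strictly increasing when both variables increase. Hence $\widetilde W$ is convex and satisfies (3.1). It is of class $C^{1,1}_{\rm loc}$, equals $W$ on the first ball, and equals $W_0$ outside the second. □

**Remark 6.2.**

(i) The exponent $k$ in situation (A) of Theorem 3.3 and in Theorem 4.4(i)(a) cannot be lowered, and for $k=1$ integrable loads cannot be replaced by measures. For $k\ge3$ the load above belongs to $L^2$, so the restriction $k\le2$ in situation (B) is also necessary.

(ii) Take $\widetilde W$ with $k\le2$ and the above $\Omega$ and $u_{\rm D}$. By Theorem 3.3, the map $f\mapsto u$ is single-valued on $L^2(\Omega)$. It is not Lipschitz continuous into $L^2(\Omega)$. Otherwise, by convex duality, the stored energy would be strongly convex on $L^2(\Omega)$, whereas it is affine along $t\mapsto u_t$. Thus uniqueness survives here, but the Lipschitz dependence of [3, Lemma 3.1] does not.

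(iii) For $k\ge3$ we have proved uniqueness in situation (A) only for the double wells (4.1). We do not know whether it holds for every $W$ satisfying (2.1) and (3.1).
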